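# Limit Laws and Coverage of the Variational Median Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

The Variational Median Posterior (VM-Posterior) of Madrid Padilla, Fan and Lin combines $m$ subset variational posteriors through a Wasserstein geometric median or a Wasserstein metric median. Its asymptotic normality is known only for the metric median with $m$ fixed. We find the limits of both medians and the frequentist coverage of their credible intervals.

For fixed $m\ge3$ and parameter dimension $d\ge2$, the geometric median satisfies a Bernstein–von Mises theorem when it is constrained to the mean-field, Gaussian or finite Gaussian mixture family. Without the constraint, the limiting problem has non-Gaussian solutions. When $m\to\infty$, the theorem holds with or without the constraint, for nearly $\sqrt n$ subsets of which $o(\sqrt m)$ are corrupted. The usual likelihood power then gives undercoverage, which for full-covariance families is removed by a constant depending only on $d$.

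The metric median has coverage tending to zero as $m\to\infty$. We obtain its exact rate and limit law, which have a phase transition at $d=3$.

## 1 Introduction

Variational Bayes (VB) replaces posterior sampling by optimization, and its large-sample behaviour in regular models is well understood (Wang and Blei, 2019). Like the exact posterior, however, a variational posterior can be ruined by one outlier. Minsker et al. (2017) addressed this problem for exact posteriors by taking a median of subset posteriors. Madrid Padilla, Fan and Lin (2025) developed a variational version, the VM-Posterior, which has two steps:

- **Subset approximation.** The $n$ observations are split into $m$ groups of size $l$. Each subset likelihood is raised to the power $m$, and the resulting posterior is approximated within a variational family.
- **Aggregation.** The approximations are combined by a median for the 1-Wasserstein distance. This is either the geometric median, computed *within the variational family*, or the metric median, which selects one of the inputs.

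Each subset posterior has width $n^{-1/2}$, but the centres of two of them are typically $\sqrt m$ times farther apart than that. This raises three questions. What shape does a Wasserstein median of such measures have? Does the variational constraint in the aggregation step affect that shape? Does the median lie within its own width of the true parameter?

Existing theory does not answer them. Minsker et al. (2017) and Madrid Padilla et al. (2025) give contraction bounds at the subset rate, at best $l^{-1/2}$. Their Bernstein–von Mises (BvM) theorems concern the metric median with $m$ fixed and give no limit law for its centre. Results for diverging $m$ concern other procedures. Yan et al. (2025) prove a BvM theorem for a min–max median of Kullback–Leibler objectives when $m$ is of smaller order than $\sqrt l$, up to logarithms. Minsker and Yao (2022) obtain an efficient BvM theorem on uncontaminated data by robustifying the log-likelihood, which requires every subset at each likelihood evaluation. Minsker and Strawn (2017) prove central limit theorems for medians of point estimators.

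The closest result on the shape of a median is due to Carlier et al. (2024, Example 2.8). They show that, for exact translates of one measure, the translate at the spatial median is *a* Wasserstein median. We need to control *all* medians of approximate translates, which turns out to be a problem in tomography. Our contributions are as follows.

- **The role of the variational family.** For fixed $m\ge3$ and $d\ge2$, the geometric median is asymptotically Gaussian in each of the three families considered by Madrid Padilla et al. (2025). The same statement is false without the constraint.
- **BvM theorem and calibration for the geometric median.** For diverging $m$ and $k$ corrupted subsets, the contraction rate is $n^{-1/2}(1+k/\sqrt m)$. If $k=o(\sqrt m)$, a BvM theorem holds, and we compute the limiting coverage.
- **Limit law for the metric median.** Its error has exact order $n^{-1/2}m^{1/6}$ for $d\le3$ and $n^{-1/2}m^{1/2-1/d}$ for $d\ge3$. Its credible intervals therefore miss the truth with probability tending to one.

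### 1.1 Outline

Section 2 describes the procedure and our assumptions. Section 3 treats the geometric median, Section 4 treats the metric median, and Section 5 concludes. The proofs are in the appendices.

### 1.2 Notation

We write $|\cdot|$ for Euclidean and Hilbert norms and $W_p$ for the corresponding Wasserstein distances. For a ground metric $\rho$ we write $W_{p,\rho}$. The mean of a measure $P$ is $b(P)$, and
$$\|P-Q\|_{\rm cvx}=\sup\{|P(B)-Q(B)|:B\text{ convex and Borel}\}.$$
Weak convergence is denoted by $\Rightarrow$. Constants $c,C>0$ may change from line to line. For a standard normal vector $Z$ in $\mathbb R^d$, put
$$e_d=\frac{(\mathbb E|Z|)^2}{d}=\frac{2\,\Gamma((d+1)/2)^2}{d\,\Gamma(d/2)^2}<1 .$$
Thus $e_1=2/\pi$, $e_2=\pi/4$ and $e_3=8/(3\pi)$.

## 2 The VM-Posterior

### 2.1 Model Setup and Data Partitioning

Let $\{p_\theta:\theta\in\mathbb R^d\}$ be densities with respect to a $\sigma$-finite measure on a Euclidean space. The observations $X_1,\dots,X_n$ are i.i.d. from $p_{\theta_0}$. They are split into groups $G_1,\dots,G_m$ of size $l=n/m$. Throughout, $d$ is fixed, $l\to\infty$, and $m\ge3$ is either fixed or tends to infinity.

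The ground metric is the Hellinger metric, normalized as
$$\rho(\theta,\theta')=2\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2}.$$
The normalization affects neither median.

**Assumption 1 (Model).** There is a score $\dot\ell$ with nonsingular information matrix $I_0=\mathbb E\dot\ell\dot\ell^{\top}$ such that
$$\big\|\sqrt{p_{\theta_0+t}}-\sqrt{p_{\theta_0}}-\tfrac12t^\top\dot\ell\,\sqrt{p_{\theta_0}}\big\|_{L^2}\le C|t|^2 .$$
Moreover, $\inf_{|t|\ge\varepsilon}\rho(\theta_0+t,\theta_0)>0$ for every $\varepsilon>0$.

### 2.2 Subset Variational Posteriors

Fix a prior $\Pi$, a variational family $\mathcal Q$ and a constant $\tau>0$. Define
$$d\Pi_j(\theta)\propto\prod_{i\in G_j}p_\theta(X_i)^{\tau m}\,d\Pi(\theta),\qquad \widehat Q_j\in\arg\min_{Q\in\mathcal Q}\mathrm{KL}(Q\|\Pi_j).$$
The original procedure has $\tau=1$. We consider four families:

- the product measures $\mathcal Q_{\rm MF}$;
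- the Gaussian measures $\mathcal Q_{\rm GG}$;
- the Gaussian mixtures $\mathcal Q_{\rm GGM}$ with at most a fixed number of components;
- the class $\mathcal Q_{\rm all}$ of all probability measures, which gives the setting of Minsker et al. (2017).

**Assumption 2 (Subset posteriors).** There are a positive definite matrix $V$ and independent standard normal vectors $Z_1,\dots,Z_m$, possibly on an enlarged probability space, such that
$$\sqrt n\max_{j\le m}W_{2,\rho}\Big(\widehat Q_j,\;N\big(\theta_0+I_0^{-1/2}Z_j/\sqrt l,\;V/n\big)\Big)=O_P(\varepsilon_n).$$
Here $\varepsilon_n\ge\sqrt{m/l}\,\log m$ and $\varepsilon_n\sqrt{\log m}\to0$. The family $\mathcal Q$ contains $N(\theta,V/n)$ for every $\theta$.

This is a quantitative BvM theorem for the individual subsets. The following proposition verifies it from conditions on the model.

**Proposition 1.** *Suppose that $\theta\mapsto-\log p_\theta(x)$ is convex and $C^3$, with second and third derivatives bounded uniformly in $(\theta,x)$. Suppose that $I_0$ is nonsingular, the prior is a nondegenerate Gaussian, and $m^2\log^3m=o(n)$. Then Assumptions 1 and 2 hold for all four families, with*
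$$\varepsilon_n=\sqrt{m/l}\,\log m+\big((\log m)/l\big)^{1/8}.$$
*The covariance is $V=(\tau\operatorname{diag}I_0)^{-1}$ for $\mathcal Q_{\rm MF}$ and $V=(\tau I_0)^{-1}$ for the other families.*

Proposition 1 covers Gaussian location models, logistic regression with bounded covariates, and exponential families with bounded sufficient statistics.

### 2.3 Aggregation Step

The aggregator receives probability measures $Q_1,\dots,Q_m$, with $Q_j=\widehat Q_j$ for all but at most $k$ indices. The exceptional indices and measures may depend arbitrarily on the data. This includes the case of $k$ outlying observations.

**Definition 2.** A *geometric median* is a random $Q^*_{\rm Geo}\in\mathcal Q$ such that
$$\sum_{j=1}^mW_{1,\rho}(Q^*_{\rm Geo},Q_j)\le\inf_{Q\in\mathcal Q}\sum_{j=1}^mW_{1,\rho}(Q,Q_j)+o_P(l^{-1/2}).$$
The *metric median* is $Q^*_{\rm Met}=Q_{j_*}$, where $j_*$ minimizes the radius of the smallest closed $W_{1,\rho}$-ball about $Q_j$ containing more than $m/2$ inputs. Ties are broken arbitrarily.

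The tolerance includes every exact minimizer and avoids questions of existence.

### 2.4 Local Coordinates

Write $\theta(x)=\theta_0+I_0^{-1/2}x/\sqrt n$, and set
$$a_j=\sqrt m\,Z_j,\qquad \Sigma=I_0^{1/2}VI_0^{1/2},\qquad\gamma_a=N(a,\Sigma).$$
Let $T$ be a spatial median of $a_1,\dots,a_m$, that is, a minimizer of $t\mapsto\sum_j|a_j-t|$. Put $\theta^*=\theta(T)$. When $m\to\infty$, the central limit theorem for the spatial median (Brown, 1983; Niemiro, 1992) gives
$$T\Rightarrow N(0,e_d^{-1}\mathrm{Id}).\tag{1}$$
Thus $T=O_P(1)$ both for fixed and for diverging $m$.

Identify $\mathbb R^d$ with a subspace of $H=L^2$ through the isometry $x\mapsto x^\top I_0^{-1/2}\dot\ell\sqrt{p_{\theta_0}}$. Define
$$h_n(x)=2\sqrt n\big(\sqrt{p_{\theta(x)}}-\sqrt{p_{\theta_0}}\big).$$
Then $|h_n(x)-h_n(y)|=\sqrt n\,\rho(\theta(x),\theta(y))$, and Assumption 1 gives
$$|h_n(x)-x|\le C|x|^2/\sqrt n,\qquad |h_n(x)|\ge c\min(|x|,\sqrt n).\tag{2}$$

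The *image* of a measure $Q$ is the law of $h_n(x)$ when $\theta(x)\sim Q$. Let $\mu_j$, $\nu$ and $P^*$ be the images of $\widehat Q_j$, $N(\theta^*,V/n)$ and $Q^*_{\rm Geo}$. Since $\max_j|a_j|^2=O_P(m\log m)$, Assumption 2 and (2) yield
$$\delta_n:=W_2(\nu,\gamma_T)\vee\max_jW_2(\mu_j,\gamma_{a_j})=O_P(\varepsilon_n).\tag{3}$$

Put $v_j=a_j-T$. By the optimality of $T$, there are $u_j\in\mathbb R^d$ with $|u_j|\le1$, $\langle u_j,v_j\rangle=|v_j|$ and $\sum_ju_j=0$. These are the linear dual potentials used by Carlier et al. (2024). For a probability measure $P$ on $H$ with a finite first moment, define
$$\mathcal E_j(P)=W_1(P,\mu_j)-\langle u_j,b(\mu_j)-b(P)\rangle\ge0,\qquad\mathcal E=\sum_j\mathcal E_j .$$
Because $\sum_ju_j=0$, the function $\mathcal E(P)$ differs from $\sum_jW_1(P,\mu_j)$ by a constant.

## 3 Asymptotic Normality of the Geometric Median

### 3.1 A Fixed Number of Subsets

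**Theorem 3.** *Let $d\ge2$, let $m\ge3$ be fixed, and let $k=0$. Suppose that Assumptions 1 and 2 hold.*

*a) If $\mathcal Q$ is $\mathcal Q_{\rm MF}$, $\mathcal Q_{\rm GG}$ or $\mathcal Q_{\rm GGM}$, then every geometric median satisfies*
$$\|Q^*_{\rm Geo}-N(\theta^*,V/n)\|_{\rm cvx}\to0\quad\text{in probability}.\tag{4}$$
*For $\mathcal Q_{\rm GG}$ the convergence also holds in total variation.*

*b) If $\mathcal Q=\mathcal Q_{\rm all}$, then there are a geometric median and a constant $c>0$ such that, for every $n$,*
$$\Pr\big(\|Q^*_{\rm Geo}-N\|_{\rm cvx}\ge c\text{ for every Gaussian law }N\big)\ge c .$$

In the limit, each subset fixes the projection of the median along the direction $u_j$. Finitely many projections do not determine a measure: the invisible perturbations are the classical "ghosts" of tomography (Smith et al., 1977). Part b) shows that small ghosts leave the limiting Wasserstein objective unchanged. Part a) shows that all three variational families exclude them, including the infinite-dimensional mean-field family.

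Part b) uses the tolerance in Definition 2. In the Gaussian location model with a flat prior and the ground metric $|I_0^{1/2}(\theta-\theta')|$, the same construction gives exact non-Gaussian minimizers.

### 3.2 A Diverging Number of Subsets

**Theorem 4.** *Let $d\ge1$, $m\to\infty$, and $k\le\kappa m$ for a fixed $\kappa<1/2$. Under Assumptions 1 and 2, the following hold for any family $\mathcal Q$ and every geometric median.*

*a) The contraction rate is*
$$W_{1,\rho}(Q^*_{\rm Geo},\delta_{\theta_0})=O_P\Big(\frac{1+k/\sqrt m}{\sqrt n}\Big).$$

*b) If $k=o(\sqrt m)$, then (4) holds, in total variation when $\mathcal Q=\mathcal Q_{\rm GG}$, and*
$$\sqrt n(\theta^*-\theta_0)\Rightarrow N\big(0,(e_dI_0)^{-1}\big).$$

For $d\ge2$ the directions $u_j$ now fill the sphere, so the ghosts disappear. Part a) improves on the subset rate $l^{-1/2}$ whenever $k=o(m)$. It matches the lower bound of Yin et al. (2018) for a Gaussian mean with $k$ corrupted machines. The earlier bounds for the geometric median rest on a Hilbert-space lemma that does not apply directly to $W_1$, and our proof does not use them.

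**Corollary 5.** *Under the conditions of Theorem 4 b), fix $\zeta\ne0$. The equal-tailed $(1-\alpha)$ credible interval for $\zeta^\top\theta$ under $Q^*_{\rm Geo}$ has coverage converging to*
$$2\Phi\left(\Phi^{-1}(1-\alpha/2)\sqrt{e_d\,\frac{\zeta^\top V\zeta}{\zeta^\top I_0^{-1}\zeta}}\right)-1 .$$
*If $V=(\tau I_0)^{-1}$, this limit equals $1-\alpha$ if and only if $\tau=e_d$.*

With the original power $m$ and a full-covariance family, nominal 95% intervals have limiting coverage 88.2%, 91.8% and 92.9% for $d=1,2,3$. The power $e_dm$ restores the nominal level. The correction does not depend on the model because the Hellinger metric is locally the Fisher metric, in which the subset centres are asymptotically spherical.

## 4 Limit Law of the Metric Median

The metric median goes back to Nemirovski and Yudin (1983), and Hsu and Sabato (2016) studied its worst-case guarantees. It resembles the shorth and minimum volume ellipsoid estimators, which have cube-root asymptotics (Kim and Pollard, 1990; Davies, 1992). The difference is that its centre must be an input. This restriction changes the limit when $d\ge3$.

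Let $r_0$ be the median of $|Z|$, and let $g_0$ be the density of $|Z|$ at $r_0$. Put
$$\beta=\frac1{\max(d,3)},\qquad\lambda=\frac{r_0g_0}{2d},\qquad\sigma^2=\frac{g_0\sqrt{2/\pi}}{\mathbb E|Z|}.$$
Let $\mathbb B$ be Lévy's Brownian field, the continuous centred Gaussian field on $\mathbb R^d$ with $\mathbb B(0)=0$ and $\mathbb E(\mathbb B(s)-\mathbb B(t))^2=|s-t|$. Let $\mathcal N$ be an independent Poisson process of intensity $(2\pi)^{-d/2}$. With $\mathbb M(t)=\lambda|t|^2-\sigma\mathbb B(t)$, define
$$\xi_d=\begin{cases}\arg\min_{t\in\mathbb R^d}\mathbb M(t),&d=1,2,\\ \arg\min_{t\in\mathcal N}\mathbb M(t),&d=3,\\ \arg\min_{t\in\mathcal N}|t|,&d\ge4.\end{cases}$$

**Theorem 6.** *Let $m\to\infty$ and $k=0$, and suppose that Assumptions 1 and 2 hold. If $d\le3$, suppose also that $m^{1/6}\varepsilon_n\to0$. Put $\theta^*_{\rm Met}=\theta(a_{j_*})$.*

*a) $\|Q^*_{\rm Met}-N(\theta^*_{\rm Met},V/n)\|_{\rm cvx}\to0$ in probability.*

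*b) The vector $\xi_d$ is almost surely unique and nonzero, and*
$$\sqrt n\,m^{\beta-1/2}\,I_0^{1/2}(\theta^*_{\rm Met}-\theta_0)\Rightarrow\xi_d .$$

*c) For every $\zeta\ne0$ and $\alpha\in(0,1)$, the equal-tailed $(1-\alpha)$ credible interval for $\zeta^\top\theta$ has coverage tending to zero.*

In the setting of Proposition 1, the extra condition is $m^{7/3}\log^2m=o(n)$.

Theorem 6 shows that the metric median keeps the Gaussian shape found in earlier work. However, its centre lies of order $m^{1/2-\beta}$ posterior standard deviations from the truth, even without outliers. No constant $\tau$ corrects this. The transition arises from a competition between two scales: the empirical noise scale $m^{-1/3}$ and the distance $m^{-1/d}$ from the origin to the nearest $Z_j$.

## 5 Conclusion and Future Directions

The two versions of the VM-Posterior behave very differently as the number of subsets grows. The geometric median attains the full-sample rate and can be calibrated by an explicit constant. The metric median has vanishing coverage. With a fixed number of subsets, the variational constraint removes the non-Gaussian solutions of the limiting median problem.

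Several questions remain open. We have not identified the limit selected by exact, unconstrained Hellinger medians for fixed $m$. Our results require fixed $d$ and stop short of $m\asymp\sqrt n$, where the bias of the subset centres is no longer negligible in general. Finally, they apply to the medians of Definition 2, so numerical surrogates for those medians need their own analysis.

## Appendix A. Proof of Theorem 3

Define $\mathcal E_j^\circ$ and $\mathcal E^\circ$ like $\mathcal E_j$ and $\mathcal E$, with $\gamma_{a_j}$ in place of $\mu_j$. Then
$$\mathcal E^\circ(P)=\sum_jW_1(P,\gamma_{a_j})-\sum_j|v_j|,\qquad|\mathcal E-\mathcal E^\circ|\le2m\delta_n .$$

**Part a).** By Lemma 9, $\int|h|\,dP^*=O_P(1)$ and $\mathcal E^\circ(P^*)=o_P(1)$. The law of $(a_1,\dots,a_m)$ does not depend on $n$. It is concentrated on non-collinear configurations, where the spatial median is unique and continuous.

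Suppose that (4) fails. We can then choose outcomes along a subsequence such that:

- the configurations converge to a non-collinear one;
- the first moments of $P^*$ are bounded, and $\mathcal E^\circ(P^*)\to0$;
- the distance in (4) stays bounded away from zero.

By Lemma 8, along a further subsequence both $P^*$ and the law of $x$ under $Q^*_{\rm Geo}$ converge weakly to a measure $P$ on $\mathbb R^d$. From now on, $a_j,T,v_j,u_j$ refer to the limiting configuration. It suffices to prove $P=\gamma_T$, since Lemma 8 then gives a contradiction.

Lower semicontinuity of $W_1$ gives $\mathcal E^\circ(P)\le0$, so every $\mathcal E_j^\circ(P)$ vanishes. If $v_j\ne0$, an optimal coupling $(X,Y)$ of $P$ and $\gamma_{a_j}$ therefore has $Y-X\in[0,\infty)u_j$ almost surely. Hence, for $X\sim P$:

1. If $\zeta\perp u_j$, then $\zeta^\top X\sim N(\zeta^\top T,\zeta^\top\Sigma\zeta)$.
2. If $\zeta^\top u_j\ge0$, then $\zeta^\top X$ is stochastically dominated by $N(\zeta^\top a_j,\zeta^\top\Sigma\zeta)$.

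By non-collinearity, two of these directions, say $u$ and $u'$, are not parallel. The set $L=u^\perp\cup u'^\perp$ therefore spans $\mathbb R^d$.

*Gaussians and Gaussian mixtures.* Pass to a subsequence along which the mixture weights converge. Components with positive limiting weight are tight. Thus $P$ is a finite mixture, with positive weights, of possibly degenerate laws $N(b_i,\Sigma_i)$.

Comparing upper tails in property 2 gives $\zeta^\top\Sigma_i\zeta\le\zeta^\top\Sigma\zeta$ on a half-space. Hence $\Sigma-\Sigma_i$ is positive semidefinite.

For nonzero $\zeta\in L$, the law in property 1 has no atoms, so no projected component is degenerate. Finite univariate normal mixtures are identifiable (Teicher, 1963), so
$$\zeta^\top(b_i-T)=0,\qquad\zeta^\top(\Sigma-\Sigma_i)\zeta=0\qquad(\zeta\in L).$$
Semidefiniteness turns the second identity into $(\Sigma-\Sigma_i)\zeta=0$. Since $L$ spans $\mathbb R^d$, we get $b_i=T$ and $\Sigma_i=\Sigma$ for all $i$.

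*Mean-field family.* Independence is preserved under weak limits, so $I_0^{-1/2}X$ has independent coordinates. For $\zeta\in L$, the sum
$$\zeta^\top X=\sum_i(I_0^{1/2}\zeta)_i\,(I_0^{-1/2}X)_i$$
is normal. By the theorem of Cramér (1936), independent summands of a normal variable are normal, possibly degenerate. Since $L$ spans $\mathbb R^d$, each coordinate has a nonzero coefficient for some $\zeta\in L$. Thus $P$ is Gaussian, and the previous case applies.

**Part b).** The event that all $v_j$ are nonzero has positive probability, because it contains a neighbourhood of a regular $m$-gon. Work on this event.

Fix a nonzero $\psi\in C_c^\infty(\mathbb R^d)$ and put $f=\partial_{u_1}\cdots\partial_{u_m}\psi$. Then $f\ne0$, since a compactly supported function with a vanishing directional derivative is zero. For each $j$ we can write $f=\partial_{u_j}f_j$, with $f_j\in C_c^\infty$ and $\int f_j=0$.

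Let $g$ be the density of $\gamma_T$, and define
$$B_j(x)=\int_0^{|v_j|}g(x-tu_j)\,dt .$$
This function is continuous and strictly positive. It satisfies $\int B_j=|v_j|$ and $\partial_{u_j}B_j=g-g(\cdot-v_j)$.

Let $\eta$ be the largest number in $\{1,\frac12,\frac13,\dots\}$ for which $g+\eta f$ and all $B_j+\eta f_j$ are nonnegative. Let $P^\circ$ have density $g+\eta f$. For every 1-Lipschitz function $\varphi$,
$$\int\varphi\,d(P^\circ-\gamma_{a_j})=-\int(\partial_{u_j}\varphi)(B_j+\eta f_j)\le\int(B_j+\eta f_j)=|v_j| .$$
By Kantorovich–Rubinstein duality, $\mathcal E^\circ(P^\circ)=0$. Off the event, set $P^\circ=\gamma_T$.

Let $Q$ be the law of $\theta(x)$ for $x\sim P^\circ$. By (2), its image is within $o_P(1)$ of $P^\circ$ in $W_1$, so $\mathcal E$ is $o_P(1)$ at that image. Since $\mathcal E\ge0$, the measure $Q$ is a geometric median.

On the event above, the density of $P^\circ$ differs from $g$ but agrees with it outside a compact set. Thus $P^\circ$ is not Gaussian, and it has positive distance from the weakly closed set of Gaussian laws. The distribution of this distance does not depend on $n$. Since $\|\cdot\|_{\rm cvx}$ is affine invariant, part b) follows. $\square$

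## Appendix B. Proof of Theorem 4 and Corollary 5

The main step is a growth bound that holds uniformly over measures on $H$.

**Lemma 7.** *Let $m\to\infty$. For each $\varepsilon>0$ there is $c>0$ such that, with probability tending to one,*
$$\mathcal E(P)\ge\frac{c\,m\,w^2}{\sqrt m+w}\qquad\text{for all }P\text{ with }w:=W_1(P,\gamma_T)\in[\varepsilon,\infty).$$

*Proof.* We may assume $|T|\le\sqrt m/2$ and $\delta_n\le\min(\varepsilon/8,\sqrt m/2)$.

*The case $d\ge2$.* Let $S_uh=h-\langle u,h\rangle u$ and $D_u=W_1(S_uP,S_u\gamma_T)$. Put $J=\{j:1\le|Z_j|\le2\}$. For $j\in J$ we have $|u_j|=1$ and $W_1(P,\mu_j)\le w+3\sqrt m$.

Let $(X,Y)$ be an optimal coupling of $P$ and $\mu_j$. Jensen's inequality for the norm on $\mathbb R^2$ gives
$$W_1(P,\mu_j)^2\ge\langle u_j,b(\mu_j)-b(P)\rangle^2+\big(\mathbb E|S_{u_j}(Y-X)|\big)^2 .$$
Since $S_{u_j}\gamma_{a_j}=S_{u_j}\gamma_T$, the last expectation is at least $D_{u_j}-\delta_n$. Using $2W(W-t)\ge W^2-t^2$, we obtain
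$$\mathcal E_j(P)\ge\frac{(D_{u_j}-\delta_n)_+^2}{2(w+3\sqrt m)}.\tag{5}$$

The functions $u\mapsto D_u/w$ are bounded by one. By Lemma 10, translated by $T$, they have a common Lipschitz constant and spherical averages at least $c_\varepsilon$.

Given $J$, the vectors $Z_j/|Z_j|$ for $j\in J$ are i.i.d. and uniform on the sphere. Moreover, $\max_{j\in J}\big|u_j-Z_j/|Z_j|\big|\to0$ in probability. The law of large numbers is uniform over bounded Lipschitz classes on the sphere. Hence, with probability tending to one and for all the measures $P$ at once,
$$\frac1{|J|}\sum_{j\in J}(D_{u_j}-\delta_n)\ge c_\varepsilon w/2 .$$
Since $|J|/m$ has a positive limit, summing (5) and applying Jensen's inequality proves the claim.

*The case $d=1$.* Consider grid cells of length $\varepsilon/32$ inside $[-\sqrt m,\sqrt m]$. The expected number of points $a_j$ in each cell exceeds $0.24\sqrt m$ times its length. By Chernoff's inequality and a union bound, with probability tending to one every cell contains at least $0.2\sqrt m$ times its length. Every subinterval of length $\eta\ge\varepsilon/8$ then contains at least $\eta\sqrt m/10$ points.

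Take $\eta=\min(w/8,\sqrt m/2)$. For large $m$ there are at least $\eta\sqrt m/10$ disjoint pairs $(j,j')$ with $v_j\in(0,\eta]$ and $v_{j'}\in[-\eta,0)$. In each pair $u_j=-u_{j'}$, so the terms containing $b(P)$ cancel, and
$$\mathcal E_j(P)+\mathcal E_{j'}(P)\ge2(w-\eta-\delta_n)-2(\eta+\delta_n)\ge w .$$
Therefore $\mathcal E(P)\ge w\sqrt m\min(w,\sqrt m)/80$, which proves the claim. $\square$

*Proof of Theorem 4.* Put $w=W_1(P^*,\gamma_T)$. Lemmas 7 and 9 show that, on $\{w\ge\varepsilon\}$ and outside an event of vanishing probability,
$$w^2\le O_P(1)\big(kw/\sqrt m+o_P(1)\big).$$
Taking $\varepsilon=1$ gives $w=O_P(1+k/\sqrt m)$. Part a) follows because
$$\sqrt n\,W_{1,\rho}(Q^*_{\rm Geo},\delta_{\theta_0})\le w+|T|+C.$$

If $k=o(\sqrt m)$, the same inequality gives $\Pr(w\ge\varepsilon)\to0$ for every $\varepsilon>0$. Lemma 8 and (1) now prove part b). $\square$

*Proof of Corollary 5.* Apply (4) to half-spaces. The endpoints of the interval are
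$$\zeta^\top\theta^*\pm\Phi^{-1}(1-\alpha/2)\sqrt{\zeta^\top V\zeta/n}+o_P(n^{-1/2}).$$
The limit law of $\theta^*$ gives the formula. $\square$

## Appendix C. Proof of Theorem 6

Part a) follows from (3) and Lemma 8, since $\max_j|a_j|^2=o_P(\sqrt n)$. For part b) we must show that $m^\beta\widehat Z\Rightarrow\xi_d$, where $\widehat Z=Z_{j_*}$.

**Step 1: reduction to Gaussian points.** Let $R(x)$ be the $(\lfloor m/2\rfloor+1)$-th smallest of the distances $|Z_j-x|$. Since $W_1(\gamma_a,\gamma_b)=|a-b|$, we have
$$\big|W_1(\mu_i,\mu_j)-\sqrt m\,|Z_i-Z_j|\big|\le2\delta_n.$$
The conditions on $\varepsilon_n$ therefore give
$$R(\widehat Z)\le\min_jR(Z_j)+4\delta_n/\sqrt m=\min_jR(Z_j)+o_P(m^{-2\beta}).\tag{6}$$

Let $Z^\circ$ be the point $Z_j$ nearest to the origin. The point process $\{m^{1/d}Z_j\}$ converges to $\mathcal N$, so $|Z^\circ|=O_P(m^{-1/d})$.

**Step 2: expansion of the radius.** Put $\Psi(x,r)=\Pr(|Z-x|\le r)$. This function is smooth near $(0,r_0)$ and rotation invariant in $x$. The divergence theorem gives $\Delta_x\Psi(0,r_0)=-r_0g_0$. Hence
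$$\Psi(x,r)=\tfrac12+g_0(r-r_0)-\lambda|x|^2+O\big((r-r_0)^2+|x|^4\big).\tag{7}$$

Let $\mathbb U(x,r)$ be the fraction of the $Z_j$ in the closed ball $B(x,r)$, minus $\Psi(x,r)$. Balls form a VC class, so $\sup|\mathbb U|=O_P(m^{-1/2})$. Almost surely, no sphere contains more than $d+1$ of the points. Thus, uniformly in $x$,
$$\Psi(x,R(x))+\mathbb U(x,R(x))=\tfrac12+O(1/m).\tag{8}$$

By (6) and (8), $R(\widehat Z)\le R(Z^\circ)+o_P(1)=r_0+o_P(1)$. Since $\Psi$ is strictly decreasing in $|x|$, (8) then forces $\widehat Z\to0$ in probability. Uniformly near the origin, (7) and (8) give
$$g_0(R(x)-r_0)=\lambda|x|^2+O(|x|^4)+O_P(m^{-1/2}).$$
Comparing $\widehat Z$ with $Z^\circ$ shows that $|\widehat Z|=O_P(b_m)$, where $b_m=m^{-1/\max(d,4)}$.

Fix $M$. Uniformly on $|x|\le Mb_m$ we have $R(x)-r_0=O_P(b_m^2)$. For a VC class of sets of probability at most $p$, where $p\ge m^{-1/2}$, the empirical error is uniformly $O_P(\sqrt{p\log m/m})$ (van der Vaart and Wellner, 2011). Applied to spherical shells, this gives
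$$\mathbb U(x,R(x))-\mathbb U(x,r_0)=O_P\big(b_m\sqrt{\log m/m}\big)=o_P(m^{-2\beta}).$$
Also $1/m\le b_m^4=o(m^{-2\beta})$. Put $\mathbb D(x)=\mathbb U(x,r_0)-\mathbb U(0,r_0)$. From (7) and (8), uniformly on $|x|\le Mb_m$,
$$g_0\big(R(x)-R(0)\big)=\lambda|x|^2-\mathbb D(x)+o_P(m^{-2\beta}).\tag{9}$$

**Step 3: the local process.** The functions $1_{B(x,r_0)}-1_{B(0,r_0)}$ form a bounded VC-type class and are Lipschitz in $x$ in the Gaussian $L^1$ norm. Their envelope over $|x|\le r$ is the indicator of a shell of probability $O(r)$. In polar coordinates, as $\eta\downarrow0$,
$$\eta^{-1}\Pr\big(Z\in B(\eta s,r_0)\,\triangle\,B(\eta t,r_0)\big)\to g_0\,\mathbb E\big|\langle Z/|Z|,s-t\rangle\big|=\sigma^2|s-t| .$$
Together with (7), these are the conditions of Kim and Pollard (1990, Lemma 4.1 and Theorem 4.7). Their results give:

- for each $\eta>0$, $|\mathbb D(x)|\le\eta|x|^2+O_P(m^{-2/3})$ uniformly near the origin;
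- $\mathbb M_m(t):=\lambda|t|^2-m^{2/3}\mathbb D(m^{-1/3}t)$ converges in law to $\mathbb M$, uniformly on compact sets.

By their Lemmas 2.5 and 2.6, $\mathbb M$ almost surely tends to infinity and has a unique minimizer.

Combining the first bound with (6) and (9) gives
$$(\lambda-\eta)|\widehat Z|^2\le(\lambda+\eta)|Z^\circ|^2+O_P(m^{-2/3})+o_P(m^{-2\beta}).\tag{10}$$
Thus $m^\beta\widehat Z$ is tight.

**Step 4: the three regimes.** Suppose $d\ge4$. Then $m^{-2/3}=o(m^{-2/d})$. Since $\eta$ in (10) is arbitrary, $m^{2/d}(|\widehat Z|^2-|Z^\circ|^2)\to0$ in probability. The two smallest norms in $\mathcal N$ differ almost surely. Hence $\widehat Z=Z^\circ$ with probability tending to one, which gives the limit.

Suppose $d\le3$, and put $\mathcal N_m=\{m^{1/3}Z_j\}$. For each fixed ball $K$ about the origin, (6) and (9) give
$$\mathbb M_m(m^{1/3}\widehat Z)\le\inf_{\mathcal N_m\cap K}\mathbb M_m+o_P(1).$$

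If $d\le2$, every fixed open ball contains a point of $\mathcal N_m$ with probability tending to one. By asymptotic equicontinuity, the infimum may be taken over all of $K$. Apply the argmin continuous mapping theorem on $K$, and then enlarge $K$ using tightness. This gives the stated limit.

If $d=3$, then $\mathcal N_m\cap K\Rightarrow\mathcal N\cap K$. To obtain joint convergence, replace each $Z_j\in m^{-1/3}K$ by an independent standard normal vector conditioned to lie outside that set. The modified sample is independent of $\mathcal N_m\cap K$. Only $O_P(1)$ points change, so $\mathbb M_m$ changes uniformly by $O_P(m^{-1/3})$.

It follows that $(\mathbb M_m,\mathcal N_m)$ converges on $K$ to the independent pair $(\mathbb M,\mathcal N)$. The values of $\mathbb M$ at the finitely many points of $\mathcal N\cap K$ are almost surely distinct. The minimizing point therefore converges, and enlarging $K$ gives the limit.

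**Step 5: coverage.** For $d\ge3$, clearly $\xi_d\ne0$. For $d\le2$, the restriction of $\mathbb B$ to a ray is a Brownian motion. The law of the iterated logarithm shows that $\inf\mathbb M<0=\mathbb M(0)$, so again $\xi_d\neq0$.

The law of $\xi_d$ is invariant under orthogonal maps. Hence $\zeta^\top I_0^{-1/2}\xi_d\ne0$ almost surely. Since $\beta<1/2$, it follows that $\sqrt n\,|\zeta^\top(\theta^*_{\rm Met}-\theta_0)|\to\infty$ in probability. By part a), the credible interval lies within $O_P(n^{-1/2})$ of $\zeta^\top\theta^*_{\rm Met}$. This proves part c). $\square$

## Appendix D. Auxiliary Lemmas

**Lemma 8.** *Let $t_n\in\mathbb R^d$ satisfy $|t_n|^2=o(\sqrt n)$. Let $Q_n$ have images $P_n$ with $\int|h-t_n|\,dP_n$ bounded. Then the laws of $x-t_n$ under $Q_n$ are tight and have the same weak limits as the laws of $h-t_n$ under $P_n$.*

*If these laws converge to $\gamma_0$, and in particular if $W_1(P_n,\gamma_{t_n})\to0$, then*
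$$\|Q_n-N(\theta(t_n),V/n)\|_{\rm cvx}\to0.$$
*For Gaussian $Q_n$, the convergence holds in total variation.*

*Proof.* By Markov's inequality, $|h_n(x)|=o(n^{1/4})$ in $Q_n$-probability. The second bound in (2) gives the same for $|x|$. The first bound then gives $h_n(x)-x\to0$ in $Q_n$-probability, which proves the first assertion.

Weak convergence to a law with a Lebesgue density is uniform over convex Borel sets (Ranga Rao, 1962). For Gaussian laws it implies convergence of means and covariances, and hence convergence in total variation. $\square$

The corresponding statement in probability, for random $Q_n$ and $t_n$, follows by passing to almost surely convergent subsequences.

**Lemma 9.** *Suppose that Assumptions 1 and 2 hold and $k\le\kappa m$ with $\kappa<1/2$. Then $w=W_1(P^*,\gamma_T)$ satisfies*
$$w=O_P(\sqrt m),\qquad\mathcal E(P^*)\le2k(w+\delta_n)+o_P(\sqrt m).$$

*Proof.* Put $w'=W_1(P^*,\nu)$, so that $|w-w'|\le\delta_n$. Replacing $\nu$ by $P^*$ changes the distance to any measure by at most $w'$. It increases the distance to $\mu_j$ by at least $w'-2W_1(\nu,\mu_j)$. Definition 2 therefore gives
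$$(m-2k)w'\le2\sum_jW_1(\nu,\mu_j)+o_P(\sqrt m)=O_P(m^{3/2})$$
and
$$\mathcal E(P^*)\le\mathcal E(\nu)+2kw'+o_P(\sqrt m).$$
It remains to prove that $\mathcal E(\nu)=o_P(\sqrt m)$.

By (3), there is a coupling $X\sim\nu$, $Y\sim\mu_j$ with $Y-X=v_j+\Delta$ and $\mathbb E|\Delta|^2\le4\delta_n^2$. Pointwise,
$$|v_j+\Delta|-\langle u_j,v_j+\Delta\rangle\le\min\Big(2|\Delta|,\frac{|\Delta|^2}{2|v_j|}\Big),$$
where the second bound follows from $2|v_j||v_j+\Delta|\le|v_j|^2+|v_j+\Delta|^2$. Thus
$$\mathcal E_j(\nu)\le\min(4\delta_n,\,2\delta_n^2/|v_j|).$$

Choose $M\ge1$ such that $|T|\le M/2$ with probability close to one. The expected number of indices with $|a_j|\le M$ is at most $M\sqrt m$. For the other indices, $|v_j|\ge|a_j|/2$ on that event, and
$$\mathbb E\sum_j|a_j|^{-1}1\{|a_j|>1\}\le C\sqrt m\log m .$$
Hence $\mathcal E(\nu)=O_P\big(\sqrt m\,(\varepsilon_n+\varepsilon_n^2\log m)\big)=o_P(\sqrt m)$. $\square$

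**Lemma 10.** *Let $d\ge2$. For $P$ on $H$ and a unit vector $u\in\mathbb R^d$, put $D_u(P)=W_1(S_uP,S_u\gamma_0)$, where $S_uh=h-\langle u,h\rangle u$. Let $w=W_1(P,\gamma_0)<\infty$.*

*The map $u\mapsto D_u(P)$ is Lipschitz with constant $2w+C$. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that*
$$\int_{S^{d-1}}D_u(P)\,du\ge c_\varepsilon w\qquad\text{whenever }w\ge\varepsilon,$$
*where $du$ is the uniform probability measure.*

*Proof.* The Lipschitz bound follows from $\|S_u-S_{u'}\|\le2|u-u'|$ and $\int|h|\,dP\le w+\int|h|\,d\gamma_0$.

By duality, replacing $P$ by $(1-t)\gamma_0+tP$ multiplies both $D_u(P)$ and $w$ by $t$. We may therefore assume $w=\varepsilon$. If the inequality failed, there would be measures $P_i$ at distance $\varepsilon$ from $\gamma_0$ with $\int D_u(P_i)\,du\to0$. By equicontinuity, $D_u(P_i)\to0$ for every $u$.

The component of $h$ orthogonal to $\mathbb R^d$ is a Lipschitz function of $S_uh$, so it tends to zero in $L^1(P_i)$. Given $\zeta\in\mathbb R^d$, choose $u\perp\zeta$. Then $\langle\zeta,h\rangle=\langle\zeta,S_uh\rangle$, so its law under $P_i$ converges in $W_1$ to its law under $\gamma_0$.

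By the Cramér–Wold theorem, the $\mathbb R^d$-components converge weakly to $\gamma_0$. Their coordinates are uniformly integrable. Thus $W_1(P_i,\gamma_0)\to0$, a contradiction. $\square$

## Appendix E. Proof of Proposition 1

**Assumption 1.** Convexity and the Hessian bound give
$$-C|t|^2\le\log(p_{\theta+t}/p_\theta)-t^\top\nabla\log p_\theta\le0 .\tag{11}$$
Exponentiating the lower bound and integrating yields $\mathbb E_\theta\exp(t^\top\nabla\log p_\theta)\le e^{C|t|^2}$. The score is therefore centred and sub-Gaussian. Consequently,
$$\rho(\theta,\theta+t)^2\le4\,\mathrm{KL}(p_\theta\|p_{\theta+t})\le C|t|^2.\tag{12}$$
Differentiation under the integral shows that the expected negative Hessian at $\theta_0$ is $I_0$.

For $|t|\le1$, the expansion in Assumption 1 follows from (11) and $|e^z-1-z|\le z^2e^{|z|}$. For $|t|>1$ it follows from the triangle inequality.

For $s\ge1$, concavity gives $p_{\theta_0+st}/p_{\theta_0}\le(p_{\theta_0+t}/p_{\theta_0})^s$. Thus the total variation distance $\mathbb E(1-p_{\theta_0+t}/p_{\theta_0})_+$ is nondecreasing along rays. The expansion bounds it away from zero on each small sphere, which proves the separation condition.

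**Subset modes.** Write the density of $\Pi_j$ as a constant times $e^{-\tau nL_j}$, and put $\eta=\sqrt{(\log m)/l}$. The function $L_j$ is the average negative log-likelihood plus a quadratic prior term with coefficients $O(1/n)$. Sub-Gaussian tail bounds give
$$\max_j\big(|\nabla L_j(\theta_0)|+\|\nabla^2L_j(\theta_0)-I_0\|\big)=O_P(\eta).$$
Work on the event that this maximum is at most $M\eta$. The constants below may depend on $M$ but not on $j$.

Each $L_j$ is convex and has a Lipschitz Hessian, so it is strongly convex on a fixed ball about $\theta_0$. Its minimizer therefore satisfies
$$\hat\theta_j=\theta_0-I_0^{-1}\nabla L_j(\theta_0)+O(\eta^2).$$

We use the coupling of Zaitsev (1987). A normalized sum of $l$ i.i.d. centred vectors, with identity covariance and an exponential moment, can be coupled to a standard normal vector so that their distance exceeds $s/\sqrt l$ with probability at most $Ce^{-s/C}$. Applying this independently to the standardized scores in each group gives
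$$\max_j\big|\hat\theta_j-\theta_0-I_0^{-1/2}Z_j/\sqrt l\big|=O_P\big((\log m)/l\big).\tag{13}$$

**Subset shapes.** Use the coordinate $y=\sqrt n(\theta-\hat\theta_j)$. Put $A=\tau I_0$ and $N=N(0,A^{-1})$. The measure $\Pi_j$ has density proportional to $e^{-U}$, where $U$ is convex, $U(0)=0$, $\nabla U(0)=0$, and $\|\nabla^2U(y)-A\|\le C(\eta+|y|/\sqrt n)$.

With $\mathcal R(y)=U(y)-\frac12y^\top Ay$, it follows that
$$|\mathcal R(y)|\le C\eta(|y|^2+|y|^3),\qquad c\min(|y|^2,\sqrt n|y|)\le U(y)\le C|y|^2 .$$
In particular, $U(y)\ge c(|y|-1)$ and $\int e^{U/2}d\Pi_j\le C$. Hence
$$\mathrm{KL}(N\|\Pi_j)+\mathrm{KL}(\Pi_j\|N)=\int\mathcal R\,d(N-\Pi_j)\le C\eta .$$

*Families containing all Gaussians.* Here $\mathrm{KL}(\widehat Q_j\|\Pi_j)\le C\eta$ as well. The weighted Pinsker inequality of Bolley and Villani (2005) states that, for $\varphi\ge0$,
$$\int\varphi\,d|Q-P|\le\Big(\tfrac32+\log\int e^{2\varphi}dP\Big)\Big(\sqrt{\mathrm{KL}(Q\|P)}+\tfrac12\mathrm{KL}(Q\|P)\Big).$$
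Apply it with $\varphi=U/4$ and $P=\Pi_j$, to both $Q=\widehat Q_j$ and $Q=N$. This gives $\int U\,d|\widehat Q_j-N|\le C\sqrt\eta$.

By (12) and the boundedness of $\rho$, we have $n\rho(\theta,\hat\theta_j)^2\le C\min(|y|^2,n)\le CU(y)$. A maximal coupling therefore gives $nW_{2,\rho}(\widehat Q_j,N)^2\le C\sqrt\eta$.

*Mean-field family.* Put $N'=N(0,(\operatorname{diag}A)^{-1})$. Then $\mathrm{KL}(\widehat Q_j\|\Pi_j)\le\mathrm{KL}(N'\|\Pi_j)\le C$. The Donsker–Varadhan inequality gives $\int U\,d\widehat Q_j\le C$, and hence $\int|y|\,d\widehat Q_j\le C$.

By optimality in each coordinate, the $i$-th factor of $\widehat Q_j$ is proportional to $\exp(-\mathbb E_{-i}U)$, where $\mathbb E_{-i}$ integrates over the other factors. Thus $\widehat Q_j$ is log-concave. For log-concave laws, $\mathbb E|y|^3\le C(\mathbb E|y|)^3$ (Borell, 1974), so its third moment is bounded.

Since $\mathrm{KL}(Q\|\Pi_j)=\mathrm{KL}(Q\|N)+\int\mathcal R\,dQ+\text{const}$, we obtain
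$$\mathrm{KL}(\widehat Q_j\|N)-\mathrm{KL}(N'\|N)\le C\eta.$$
For a product measure $Q$ with centred version $Q^0$, expanding the quadratic form gives
$$\mathrm{KL}(Q\|N)-\mathrm{KL}(N'\|N)=\mathrm{KL}(Q^0\|N')+\tfrac12b(Q)^\top A\,b(Q).$$
The inequality $W_2(Q^0,N')^2\le C\,\mathrm{KL}(Q^0\|N')$ of Talagrand (1996) now yields $W_2(\widehat Q_j,N')^2\le C\eta$ in the coordinate $y$.

In both cases the rescaled shape error is $O(\eta^{1/4})$. Combining this with (12) and (13) proves Assumption 2 with the stated $\varepsilon_n$. Finally, $m\log^3m=o(l)$ implies $\varepsilon_n\sqrt{\log m}\to0$. $\square$
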